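# The price in diameter of nearly optimal degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Degree and Diameter Bounded $k$-Tree problem of Khandekar, Kortsarz, and Nutov, who proved a logarithmic lower bound on approximating the degree when the diameter bound $D$ must be met exactly. We ask how much $D$ must be relaxed to get within an additive term $a$ of the optimal degree $\Delta^*$.

Assume that NP does not have subexponential time algorithms, as implied by the Exponential Time Hypothesis. We prove that for $\log n\le a\le n$, a polynomial time algorithm with degree $\Delta^*+a$ must lose a factor $\Omega(\log n/\log a)$ in the diameter, even for spanning trees of unweighted undirected graphs. In particular, degree $\Delta^*+1$, or even $\Delta^*+\mathrm{polylog}(n)$, forces a factor $\Omega(\log n/\log\log n)$. When all terminals must be spanned and $a\ge\log^2 n$, we give an algorithm that matches this bound up to a constant factor.

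*Keywords:* Network design; Degree constraints; Diameter; Hardness of approximation

## 1. Introduction

### 1.1. Problem considered

A tree used for distributing messages should have small degrees, so that no node is overloaded, and small diameter, so that no message travels far. Each requirement alone is well understood. A spanning tree of minimum diameter can be found in polynomial time, and so can a spanning tree whose maximum degree exceeds the optimum by at most one [7]. Khandekar, Kortsarz, and Nutov [12] combined the two requirements in the following problem, where $\Delta(T)$ denotes the maximum degree of $T$.

> **Degree and Diameter Bounded $k$-Tree**
>
> *Instance:* An undirected graph $G=(V,E)$, terminals $S\subseteq V$, an integer $k\le |S|$, and an integer $D$.
>
> *Objective:* Among the trees $T$ in $G$ that contain at least $k$ terminals and have diameter at most $D$, find one with $\Delta(T)$ minimum.

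We write $n=|V|$ and let $\Delta^*$ be the optimal value. We call $k=|S|$ the *Steiner case* and $k=|S|=n$ the *spanning case*. Logarithms are base 2 unless a base is shown.

For $\beta\ge 1$, a *$(g(\Delta^*),\beta)$-approximation* is a deterministic polynomial time algorithm that, on every feasible instance, returns a tree with at least $k$ terminals, maximum degree at most $g(\Delta^*)$, and diameter at most $\beta D$. Our question is how small $\beta$ can be when $g(\Delta^*)=\Delta^*+a$.

### 1.2. Previous and related work

Fürer and Raghavachari [7] obtained additive error one for minimum degree spanning and Steiner trees. Singh and Lau [16] showed that for spanning trees the same error is compatible with optimal cost. It is natural to hope for a similar result with diameter in place of cost.

Ravi [15] gave an $(O(\Delta^*\log n+\log^2 n),O(\log n))$-approximation in the spanning case; see also [14]. For the closely related telephone multicast problem, Elkin and Kortsarz [5] obtained ratio $O(\log k/\log\log k)$. In complete graphs with metric lengths, Könemann, Levin, and Sinha [13] obtained diameter ratio $O(\sqrt{\log n})$ with no degree violation. For general $k$, Hathcock, Kortsarz, and Ravi [10] approximate the sum of the degree and the height within $\tilde O(|S|^{1/3})$.

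On the negative side, Proposition 1.3 of [12] excludes an $(o(\log n)\cdot\Delta^*,1)$-approximation unless NP has quasi-polynomial time algorithms. That reduction needs the exact bound $D=4$ to keep the tree from walking back from an element to a set. Elkin and Kortsarz [4] proved hardness $3-\epsilon$ for undirected telephone broadcast.

Much stronger lower bounds and reductions have recently been found for directed problems [1, 2]. They do not directly apply here, since an undirected tree with a relaxed diameter can use edges in both directions. We know of no published result that excludes a $(\Delta^*+1,O(1))$-approximation.

### 1.3. Our results and techniques

Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$. The Exponential Time Hypothesis [11] implies $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. Our main result is the following.

**Theorem 1.1.** *The following hold for* Degree and Diameter Bounded $k$-Tree*, even in the spanning case.*

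(i) *If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then there is a constant $c>0$ with this property. Let $a(n)$ be a polynomial time computable integer function with $\log n\le a(n)\le n$, and let $\lambda=\log n/\log a(n)$. Then there is no $\big((1+1/\lambda)\Delta^*+a(n),\ \beta\big)$-approximation with $\beta\le c\lambda$ for all large $n$.*

(ii) *Unless NP has quasi-polynomial time algorithms, there is no $(\Delta^*+\log^\gamma n,\ \log^{1-\delta}n)$-approximation for any fixed $\gamma\ge1$ and $\delta\in(0,1)$.*

(iii) *There is a constant $c_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, there is no $(\Delta^*+n^\delta,\ c_0/\delta)$-approximation for any fixed $\delta\in(0,c_0]$.*

Taking $a(n)=\lceil\log n\rceil$ in (i) shows that, under the same assumption, additive error one costs a factor $\Omega(\log n/\log\log n)$ in the diameter. Thus the theorem of [16] has no analogue for diameter, and the ratio of [13] does not extend to general graphs even with polylogarithmic additive error.

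Theorem 1.1 is incomparable with the lower bound of [12], which allows a larger error in the degree but none in the diameter.

Our second result shows that the tradeoff is the right one in the Steiner case.

**Theorem 1.2.** *In the Steiner case with $k\ge2$, for every integer $s\ge2$ (which may be part of the input) there is a $(\Delta^*+(s+2)\ell,\ 12\ell)$-approximation, where $\ell=\lceil\log_s k\rceil$.*

If $\log^2n\le a\le n$ and $n$ is large, then $s=\lfloor\sqrt a\rfloor-2$ gives $\ell\le\log n\le\sqrt a$. Hence $(s+2)\ell\le a$ and $\ell=O(\log n/\log a)$, and we obtain the following.

**Corollary 1.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, and let $a(n)$ be a polynomial time computable integer function with $\log^2n\le a(n)\le n$. In the spanning and Steiner cases, the best diameter ratio achievable in polynomial time with maximum degree $\Delta^*+a(n)$ is $\Theta(\log n/\log a(n))$.*

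To prove Theorem 1.1 we nest $h$ levels of set cover instances, placing a new instance under every element. A tree that leaves an element uncovered can reach it only by a long detour. In a no-instance, some node needs a detour at every level.

Charging for a detour by long paths goes back to [4]. Recursive composition of covering instances is used in [8], and layers of covering instances with growing frequencies are used in [3].

The difficulty with degree constraints is that an element lying in $f$ sets has $f$ entry nodes. After a detour, the tree can use the degree capacity of all of them. We address this in two steps.

1. We add filler nodes that use up the capacity of all but one entry node, without prescribing which one. This leaves a surplus of about $fa$, which the gap of the covering instance must exceed.
2. We keep $f$ small. Giving each entry node its own Vertex Cover instance would double $f$ at every level and produce a graph of size $2^{\Omega(h^2)}$. We instead design a set system in which, for a yes-instance, any single entry node can cover everything, while $f$ grows by only one per level.

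The algorithm of Theorem 1.2 packs small trees and attaches the remaining terminals by a flow computation, following [5, 6]; see also [10]. Doing this separately in each of $\ell$ rounds may load a node with $\ell\Delta^*$ edges. We show that one assignment for all rounds has load at most $\Delta^*+\ell$.

Section 2 contains the proof of Theorem 1.1, and Section 3 that of Theorem 1.2.

## 2. The lower bound (Theorem 1.1)

We reduce from the following promise problem. It is NP-hard by Håstad's result [9], which gives any gap below $7/6$.

> **Gap Vertex Cover**
>
> *Instance:* A graph $H$ on $N\ge2$ nodes, none isolated, and an integer $1\le\tau\le N$.
>
> *Objective:* Distinguish a *yes-instance*, in which $H$ has a vertex cover of size at most $\tau$, from a *no-instance*, in which every vertex cover has size at least $9\tau/8$.

**Theorem 2.1.** *Given such an instance, positive integers $h$ and $a$, and an integer $n\ge(Nha)^{100h}$, one can construct in time polynomial in $n$ a graph $G$ on exactly $n$ nodes and an integer $\Delta$ such that the following holds for $D=10\lceil\log n\rceil$.*

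(i) *For a yes-instance, $G$ has a spanning tree of maximum degree at most $\Delta$ and diameter at most $D$.*

(ii) *For a no-instance, every spanning tree $T$ of $G$ with*

$$\Delta(T)\le\Big(1+\frac1{100h}\Big)\Delta+a \tag{1}$$

*has diameter greater than $hD/5$.*

We first deduce Theorem 1.1 from this statement.

**Proof of Theorem 1.1:** Suppose that an algorithm guarantees degree at most $(1+1/(100h))\Delta^*+a$ and diameter ratio $\beta\le h/5$ on $n$-node graphs. Run it on $(G,D)$ for its polynomial time bound. Accept if it returns a spanning tree that satisfies (1) and has diameter at most $hD/5$. By Theorem 2.1, this solves Gap Vertex Cover in time polynomial in $n$. It remains to choose the parameters, and we may assume that $N$ is large.

*Part (i).* Since $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is an integer $q\ge1$ such that Gap Vertex Cover cannot be solved in time $2^{O(N^{1/q})}$. Let $K=100(q+2)$ and $c=1/(10K)$. Choose

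$$n=2^{\lceil N^{1/q}\rceil},\qquad a=a(n),\qquad h=\lfloor\lambda/K\rfloor .$$

If $1\le\beta\le c\lambda$, then $\lambda/K\ge10\beta$, so $h\ge5\beta$. Also $1/\lambda\le1/(100h)$. Since $N\le(\log n)^q\le a^q$ and $h\le\log n\le a$, we have

$$(Nha)^{100h}\le a^{Kh}\le a^\lambda=n .$$

The resulting running time is $2^{O(N^{1/q})}$, a contradiction.

*Part (ii).* Let $q=\lceil2/\delta\rceil$ and $p=\lceil\log N\rceil$. Choose $n=2^{p^q}$, $h=5p^{q-2}$, and $a=p^{q\lceil\gamma\rceil}$. Then $h\ge5\log^{1-\delta}n$ and $a\ge\log^\gamma n$. Moreover, $100h\log(Nha)=O(p^{q-1})$, which is at most $\log n$ for large $N$. The running time is quasi-polynomial in $N$.

*Part (iii).* Let $c_0=1/2000$ and $h=\lfloor1/(200\delta)\rfloor$. Then $h\ge5c_0/\delta$, because $c_0/\delta\ge1$. Choose $a=Nh$ and $n=a^{200h}=(Nha)^{100h}$. Then $n^\delta\le a$, and $n$ is polynomial in $N$. □

The rest of this section proves Theorem 2.1.

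### 2.1. A colored set system

Let $H'$ consist of $60ha$ disjoint copies of $H$, and put

$$\sigma=60ha\tau,\qquad B=3\sigma,\qquad \Delta=B+2 .$$

The minimum vertex cover of $H'$ has size at most $\sigma$ for a yes-instance, and at least $9\sigma/8$ for a no-instance.

Let $Z=\{1,\dots,2\sigma\}$. For each $1\le f\le h$ define the ground set

$$U_f=Z\ \cup\ \big(\{1,\dots,f\}\times Z\times E(H')\big).$$

For each *color* $i\in\{1,\dots,f\}$, the family $\mathcal A_f$ contains the following nonempty sets of color $i$:

$$
\begin{aligned}
P_{i,z}&=\{z\}\cup\{(i',z,e):\ i'\ne i,\ e\in E(H')\} && (z\in Z),\\
Q_{i,v}&=\{(i,z,e):\ z\in Z,\ e\text{ is incident to }v\} && (v\in V(H')).
\end{aligned}
$$

**Lemma 2.2.** *The family $\mathcal A_f$ has the following properties.*

(i) *Every element of $U_f$ lies in either $f$ or $f+1$ sets.*

(ii) *For a yes-instance and any color $i$, there is a cover of $U_f$ by at most $B$ sets of color $i$.*

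(iii) *For a no-instance, every cover of $U_f$, using any colors, has at least $B+\sigma/8$ sets.*

**Proof:** An element $z\in Z$ lies in the $f$ sets $P_{i,z}$. A triple $(i,z,uv)$ lies in $Q_{i,u}$, in $Q_{i,v}$, and in the $f-1$ sets $P_{i',z}$ with $i'\ne i$. This proves (i).

For (ii), the $2\sigma$ sets $P_{i,z}$ cover everything except the triples with first coordinate $i$. These triples are covered by the sets $Q_{i,v}$, with $v$ ranging over a vertex cover of size at most $\sigma$.

For (iii), let $\mathcal C$ be a cover. For each $z\in Z$ it contains some $P_{i,z}$. If $\{v:Q_{i,v}\in\mathcal C\}$ is a vertex cover of $H'$ for some color $i$, then

$$|\mathcal C|\ge2\sigma+9\sigma/8=B+\sigma/8.$$

Otherwise, for every color $i$ there is an edge $e_i$ that this node set misses. Fix $z$, and let $P_{i,z}\in\mathcal C$. The triple $(i,z,e_i)$ must be covered by a second set $P_{i',z}$ with $i'\ne i$. This holds for every $z$, so $|\mathcal C|\ge4\sigma\ge B+\sigma/8$. □

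### 2.2. The graph

Let $L=\lceil\log n\rceil$, so that $D=10L$. The graph is made of *regions*, arranged in a rooted hierarchy with levels $0,\dots,h$. A region of level $j$ has between $1$ and $j+1$ distinguished nodes, called *ports*. There is one region of level $0$, and its only port is called $r$.

**The skeleton.** Let $R$ be a region of level $j<h$, with ports $x_1,\dots,x_f$ in any order. Note that $f\le h$. We extend $R$ using $\mathcal A_f$.

1. For each set $A\in\mathcal A_f$, create a node $y_{R,A}$ and join it to $x_i$, where $i$ is the color of $A$. This edge is the *selector* of $A$ in $R$.
2. For each $u\in U_f$, create a child region $Ru$ of level $j+1$. It has one new port $x_{R,u,A}$ for each set $A$ containing $u$. By Lemma 2.2(i), it has at most $j+2$ ports.
3. For each $A$, add a balanced binary tree with root $y_{R,A}$ whose leaves are the ports $x_{R,u,A}$, $u\in A$. We call it the *fan* of $A$. If $|A|=1$, the fan is a single edge.

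The selectors and fans of all regions form a tree rooted at $r$, which we call the *skeleton*.

**The fillers.** Every region with $f$ ports, including those of level $h$, gets $(f-1)B+1$ new nodes called *fillers*. Each filler is joined to each port of its region by a path of length $L$ with new internal nodes. Such a path is a *leg*, and its edge at the port is its *foot*.

**Padding.** At the unique filler of level $0$, we hang a balanced binary tree that brings the number of nodes to exactly $n$. Its height is at most $L$.

We check that there is room for this last step. Say that a region *owns* its ports, its fillers, the internal nodes of their legs, and the non-leaf nodes of its fans. Put $m=Nha\ge2$. Then

$$|U_f|\le120m(1+30m^2)\le m^{15},\qquad |\mathcal A_f|\le180m^2\le m^{10}.$$

A region has at most $m$ ports and at most $m^{10}$ fillers, so it owns at most $m+m^{11}L+m^{25}\le m^{26}L$ nodes. There are at most $m^{15h+1}$ regions. Before padding, the number of nodes is therefore at most $m^{42h}L$. This is at most $n$, since $n\ge m^{100h}$ makes both factors at most $\sqrt n$. The construction takes time polynomial in $n$.

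A selector together with its fan has height at most $15\log m+3\le18\log m$. Hence the skeleton has height at most $18h\log m\le L$.

### 2.3. Yes-instances

**Lemma 2.3.** *For a yes-instance, $G$ has a spanning subgraph $G'$ of maximum degree at most $\Delta$ in which every node is within distance $5L$ of $r$.*

**Proof:** We obtain $G'$ by deleting some selectors and some feet. Working down the hierarchy, we choose one *active* port in each region, starting with $r$.

Suppose that $x_i$ is the active port of a region $R$ of level less than $h$. By Lemma 2.2(ii), there is a cover $\mathcal C_R$ consisting of at most $B$ sets of color $i$. Keep their selectors, and delete all other selectors of $R$. For each element $u$, choose a set $A\in\mathcal C_R$ containing $u$, and make $x_{R,u,A}$ the active port of $Ru$.

In every region, one filler keeps all its feet. Split the other $(f-1)B$ fillers into groups of size $B$, one group for each inactive port. Each of these fillers keeps only its foot at the port of its group.

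A port is now incident to at most one fan edge, one foot of the first filler, and at most $B$ other edges. The latter are selectors if the port is active, and feet if it is not. Thus ports have degree at most $B+2=\Delta$. All other nodes have degree at most $\max\{3,h+1\}\le\Delta$.

The skeleton path from $r$ to any active port survives, and has length at most $L$. Going through the first filler of each region, we reach every port within distance $3L$. Every filler and every fan node is within distance $L$ of a port. Every remaining node is within distance $L$ of a filler. So all nodes are within distance $5L$ of $r$. □

A breadth-first search tree of $G'$ from $r$ has diameter at most $10L=D$. This proves Theorem 2.1(i).

### 2.4. No-instances

Consider a no-instance, and let $T$ be a spanning tree satisfying (1). Call a child region $Ru$ of $R$ *blocked* if, for every set $A$ containing $u$, the selector of $A$ in $R$ is absent from $T$.

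**Lemma 2.4.** *Every region of level less than $h$ has a blocked child.*

**Proof:** Let the region have $f\le h$ ports. Since $T$ is connected and spanning, it contains a foot of every filler. So at least $(f-1)B$ edges of $T$ at these ports are feet. The number of selectors of this region in $T$ is therefore at most

$$
\begin{aligned}
f\Delta(T)-(f-1)B&\le B+f\Big(2+a+\frac{\Delta}{100h}\Big)\\
&\le B+3ha+\frac{\Delta}{100}\ \le\ B+\frac{\sigma}{10}.
\end{aligned}
$$

The last step uses $\sigma\ge60ha$ and $\Delta\le5\sigma$. By Lemma 2.2(iii), the corresponding sets leave some element $u$ uncovered. The child region of $u$ is blocked. □

**Lemma 2.5.** *Let $R'$ be a blocked child of $R$. For every port $x'$ of $R'$ there is a port $x$ of $R$ such that*

$$\mathrm{dist}_T(r,x')\ge\mathrm{dist}_T(r,x)+2L .$$

**Proof:** We first show that the path from $r$ to $x'$ in $T$ contains a port $x$ of $R$. If $R$ has level $0$, take $x=r$. Otherwise, consider the set of nodes owned by $R$ and its descendant regions. It contains $x'$ but not $r$, and the only edges leaving it are the fan edges at the ports of $R$. So the path contains such a port.

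Let $\Pi$ be the subpath from $x$ to $x'$, and write $x'=x_{R,u,A}$. In the skeleton, $x'$ lies below the selector of $A$ in $R$, and no port of $R$ does. Hence the skeleton path from $x$ to $x'$ uses that selector, which is absent from $T$.

It follows that $\Pi$ leaves the skeleton. As $\Pi$ is a simple path with both ends in the skeleton, it must traverse a whole leg to a filler and return along a different leg. Thus $\Pi$ has at least $2L$ edges. □

By Lemma 2.4, there are regions $R_0,R_1,\dots,R_h$, starting at level $0$, in which each $R_{j+1}$ is a blocked child of $R_j$. By Lemma 2.5 and induction, every port of $R_j$ is at distance at least $2jL$ from $r$ in $T$. A filler of $R_h$ is therefore at distance at least

$$(2h+1)L>hD/5$$

from $r$. This proves Theorem 2.1(ii), and with it Theorem 1.1.

## 3. A matching algorithm (Theorem 1.2)

Fix a terminal $r$ and an optimal tree $T^*$, rooted at $r$. The tree $T^*$ is used only in the analysis. It contains all of $S$, and each of its paths has length at most $D$.

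**Phase 1.** Let $S_1=S\setminus\{r\}$. For $j=1,\dots,\ell$, perform the following round.

1. Start with $W_j=\{r\}$ and $S_{j+1}=\emptyset$.
2. While some node $v$ of $G-W_j$ has $s$ nodes of $S_j$ within distance $2D$ in $G-W_j$, take a shortest-path tree in $G-W_j$ from $v$ to $s$ such nodes. Call it a *cluster*, and add all its nodes to $W_j$. Make one of the $s$ terminals its *leader*, and add the leader to $S_{j+1}$.
3. Let $G_j=G-W_j$. Choose an inclusion-maximal set $I_j\subseteq S_j\setminus W_j$ whose nodes have pairwise distance greater than $D$ in $G_j$.
4. For $t\in I_j$, let $\Gamma(t)$ be the set of nodes $w\in W_j$ that can be reached from $t$ by a path of length at most $D$ whose other nodes all lie in $G_j$.

Each cluster has maximum degree at most $s+1$ and diameter at most $4D$. The clusters of one round are node-disjoint, so $|S_{j+1}|\le|S_j|/s$, and hence $S_{\ell+1}=\emptyset$. Also,

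$$I_{j'}\subseteq S_{j+1}\subseteq W_j\qquad\text{whenever } j'>j. \tag{2}$$

In particular, the sets $I_j$ are pairwise disjoint. Let $I$ be their union.

**Phase 2.** Using maximum flow, find an assignment $\varphi(t)\in\Gamma(t)$, $t\in I$, that minimizes the maximum *load* $|\varphi^{-1}(w)|$ of a node $w$.

**Lemma 3.1.** *There is an assignment with maximum load at most $\Delta^*+\ell$.*

**Proof:** For $t\in I_j$, let $C_t$ be the component of $T^*-W_j$ that contains $t$. Any two nodes of this component are within distance $D$ in $G_j$. Hence distinct nodes of $I_j$ have distinct components. We assign $t$ by one of two rules.

1. If some $w\in W_j$ has its $T^*$-parent in $C_t$, assign $t$ to such a node $w$.
2. Otherwise, $C_t$ is the entire subtree of $T^*$ rooted at some node $v\ne r$, and the parent $w$ of $v$ lies in $W_j$. Assign $t$ to $w$ and charge the edge $wv$.

In both cases, the path from $t$ to $w$ in $T^*$ shows that $w\in\Gamma(t)$.

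A node has at most one parent, so Rule 1 assigns to it at most one terminal per round, and at most $\ell$ in total.

We claim that Rule 2 charges no edge twice. Suppose that distinct terminals $t\in I_j$ and $t'\in I_{j'}$ charge the same edge. Then $C_t=C_{t'}$, so $j\ne j'$, say $j<j'$. By (2), we have $t'\in W_j$. But $t'\in C_t$, and $C_t$ is disjoint from $W_j$, a contradiction. Thus Rule 2 assigns at most $\deg_{T^*}(w)\le\Delta^*$ terminals to $w$. □

**Phase 3.** For each round $j$, do the following.

1. For each $t\in I_j$, fix a path witnessing $\varphi(t)\in\Gamma(t)$, and let $z_t$ be its last node in $G_j$. Let $X_j=\{z_t:t\in I_j\}$.
2. For each $z\in X_j$, choose one $t\in I_j$ with $z_t=z$, and call $z\varphi(t)$ an *attaching edge*.
3. Take a breadth-first search forest of $G_j$ with root set $X_j$. Let $F_j$ be the union of its paths from the roots to the nodes of $S_j\setminus W_j$.

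Let $F$ consist of $r$, all clusters, all attaching edges, and all forests $F_j$. Return a breadth-first search tree from $r$ of the component of $r$ in $F$.

**Lemma 3.2.** *The graph $F$ has maximum degree at most $\Delta^*+(s+2)\ell$, and every terminal is within distance $6\ell D$ of $r$ in $F$.*

**Proof:** By the maximality of $I_j$, each node of $S_j\setminus W_j$ is within distance $D$ of $I_j$ in $G_j$. It is therefore within distance $2D-1$ of $X_j$. So $F_j$ is well defined and has depth at most $2D-1$.

When the loop in Phase 1 stops, no node of $G_j$ has $s$ nodes of $S_j$ within distance $2D$ in $G_j$. The subtree of each child in $F_j$ contains a node of $S_j$, so every node has at most $s-1$ children in $F_j$. Counting its parent edge or attaching edge, a node outside $W_j$ gains degree at most $s$ in round $j$.

A node in $W_j$ gains at most $s+1$ cluster edges in round $j$, and at most one attaching edge for each terminal of $I_j$ assigned to it. Summing over the rounds and using Lemma 3.1, every degree is at most $(s+1)\ell+\Delta^*+\ell$.

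In $F$, every node of $S_j$ is within distance $2D$ of $W_j$. Every node of $W_j$ is either $r$ or within distance $4D$ of a leader in $S_{j+1}$. Hence every node of $S_j$ is within distance $6D$ of $S_{j+1}\cup\{r\}$. Since $S_{\ell+1}=\emptyset$, the distance bound follows. □

The returned tree thus contains $S$, has maximum degree at most $\Delta^*+(s+2)\ell$, and has diameter at most $12\ell D$. All three phases take polynomial time, which proves Theorem 1.2.

## 4. Discussion and open problems

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we determined the diameter ratio up to a constant factor in the Steiner case, for additive degree errors $a\ge\log^2n$. For smaller errors, including $a=1$, our lower bound is $\Omega(\log n/\log\log n)$. We do not know whether it can be raised to $\Omega(\log n)$.

The lower bound applies to general $k$, but the algorithm does not. Lemma 3.1 uses the fact that every terminal of $I$ belongs to $T^*$. It would be interesting to know whether the same tradeoff is achievable when $k<|S|$.

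Finally, our reduction tolerates a relative degree error of only $O(1/h)$, because the surplus of up to $h$ ports is pooled. It therefore does not decide whether degree $O(\Delta^*)$ can be combined with diameter ratio $o(\log n/\log\log n)$.
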